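\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{statement}{Statement}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{corollary}{Corollary}

\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Limits of Separating Mixed Datasets by the Singular Values of Autoencoder Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singular values of a trained autoencoder can serve as an embedding of its training data. This paper asks how much of the separation between two datasets in $\R^d$, $d\ge3$, survives when a common third dataset is mixed into both, leaving a share $\eps$ of the original data. Consider a linear autoencoder with a whitened latent space of dimension $k$, and put $q=d-k$. Suppose that the third dataset has a fixed covariance with distinct positive eigenvalues and that $q\ge\sqrt{d-1}$. Then, for small $\eps$, the distance between the embeddings is either identically zero or at least a constant times $\eps^{q^2+q+1}$. This exponent is attained for every such third dataset. For $q=0$ the exact exponent is $d$, and for the remaining $q$ it is located to within $\sqrt d$. A second result covers every architecture whose embedding has a rotation-invariant law. For independent samples from mixtures of bounded classes with different covariance spectra and a nonsingular third covariance, the worst-case sample size needed to identify the class is of order $\eps^{-2d}$. A linear autoencoder achieves this order. In an explicit example, the required sample size passes from polynomial to exponential in $d$ at any prescribed mixing proportion.
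\end{abstract}

\noindent\textbf{Keywords:} autoencoder $\cdot$ embeddings $\cdot$ dataset mixing $\cdot$ lower bounds $\cdot$ hyperbolic polynomials

\section{Introduction}
The parameters of a linear autoencoder are closely tied to the principal components of its training data~\cite{BH,Kunin}. Nikitina, Bishuk and Bakhteev~\cite{NBB} use this link to represent a dataset by the singular values of the trained weight matrices. They state two theorems. According to their Theorem~2, under regularity conditions, datasets with different leading singular values receive separated embeddings. According to their Theorem~1, the embeddings of a linear model approach each other when a common third dataset is mixed in. Their experiments show that classification accuracy falls abruptly once the third dataset dominates. No rate of convergence is given, and no bound in terms of the mixing proportion on the separation that remains.

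Several lines of work bear on this question. The eigenvalues of a mixture trace a hyperbolic plane curve, and by the Helton--Vinnikov theorem every such curve comes from a symmetric matrix pencil~\cite{HV,LPR}. Intersection counts on these curves are standard in the study of numerical ranges~\cite{WG}. Kummer, Naldi and Plaumann~\cite{KNP} study how many real contact points an interlacing curve can have with a given hyperbolic curve. We need a different configuration, in which all the intersections lie on the top branch, or at a single point of it. On the statistical side, rotation invariance is a known source of lower bounds for gradient-based learning~\cite{Ng,Warmuth}. Those bounds concern sparse targets in supervised problems. We know of no earlier sharp bound for separation under mixing.

In this paper, we determine how strong a guarantee of separation under mixing can be. The first part treats the linear model of~\cite{NBB}, with a third covariance whose eigenvalues are distinct and positive. Theorem~\ref{th:bound} bounds the order to which the distance between embeddings can vanish. Theorem~\ref{th:sharp} attains this bound when the latent dimension satisfies $k\le d-\sqrt{d-1}$ or $k=d$. The exponent is $d$ without a bottleneck and $d^2-d+1$ with a single latent unit. The same construction shows that the distance need not be monotone in the mixing proportion: it can vanish and recover $(d-k)(d-k+1)$ times. The construction uses small perturbations of reducible curves, a method that goes back to Harnack and Hilbert~\cite{Harnack,Hilbert}.

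The second part treats the mixing experiment as a statistical test. Theorem~\ref{th:all} gives three classes on which every rotation-invariant embedding needs order $\eps^{-2d}$ samples, whatever the depth, width or activations of the model. The example is built from the Harper matrix. The spectral properties of this matrix that we use are due to Chambers~\cite{Chambers}, Aubry and Andr\'e~\cite{AA}, and Avron, van Mouche and Simon~\cite{AMS}. Theorem~\ref{th:upper} gives the matching upper bound for bounded classes with different covariance spectra. Rotation invariance covers stochastic gradient descent on fully connected autoencoders with squared error and Gaussian initialization. It does not cover AdamW, which the experiments of~\cite{NBB} use.

\section{Problem statement}
Let $\mb X_1,\mb X_2\in\R^{n\times d}$ and $\mb X_3\in\R^{m\times d}$ be datasets with covariances $\Sig_1,\Sig_2,\Sig_3$. As in~\cite{NBB}, a covariance is the average of $\mb x\mb x^\top$, without centering. Appending $\mb X_3$ to $\mb X_c$ gives the covariance
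\[
\Sig_c(\eps)=(1-\eps)\Sig_3+\eps\Sig_c,\qquad \eps=\frac n{n+m},\qquad c\in\{1,2\}.
\]
The proportion called $\alpha$ in the experiments of~\cite{NBB} is $1-\eps$. We keep $\Sig_3$ fixed as $m$ grows, as happens when $\mb X_3$ consists of copies of one block, and we let $\eps$ range over $[0,1]$. Random samples are considered in Section~\ref{sec:exp}. Every positive definite matrix is the covariance of a dataset with any prescribed number $n\ge d$ of rows, so it suffices to construct covariances.

We write $\lam(\mb M)$ for the eigenvalues of $\mb M$ in decreasing order, $\lambda_{c,i}(\eps)$ for those of $\Sig_c(\eps)$, and
\[
P_c(y,\eps)=\det\bigl(y\mb I-\Sig_c(\eps)\bigr).
\]
The notation $u\asymp v$ means that $u/v$ lies between two positive constants, which may depend on the datasets.

The \emph{linear model} is that of~\cite[Theorem~1]{NBB}. On data $\mb X$ with covariance $\Sig$, the matrices $\mb W^{enc},\mb W^{dec}\in\R^{d\times k}$ minimize
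\[
\|\mb X-\mb X\mb W^{enc}\mb W^{dec\top}\|_F^2+\|\mb W^{enc\top}\Sig\,\mb W^{enc}-\mb I\|_F^2 .
\]
Suppose that $\Sig$ is positive definite and that $\lambda_k>\lambda_{k+1}$ or $k=d$. Let $\boldsymbol\Lambda$ and $\mb V$ contain the $k$ leading eigenvalues and eigenvectors. By the Eckart--Young theorem, the first term is minimal exactly when $\mb W^{enc}\mb W^{dec\top}=\mb V\mb V^\top$. The second term can vanish at the same time. Hence the minimizers are
\begin{equation}\label{eq:model}
\mb W^{enc}=\mb V\boldsymbol\Lambda^{-1/2}\mb O,\qquad \mb W^{dec}=\mb V\boldsymbol\Lambda^{1/2}\mb O,\qquad \mb O\text{ orthogonal}.
\end{equation}

\begin{definition}
The \emph{embedding gap} $\delta_k(\eps)$ is the Euclidean distance between the vectors of the $k$ encoder singular values of the linear models trained on the two mixtures. A zero $\eps_*$ of $\delta_k$ has \emph{order} $\kappa$ if $\delta_k(\eps)\asymp|\eps-\eps_*|^\kappa$ near $\eps_*$.
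\end{definition}

By~\eqref{eq:model}, we have $\delta_k\asymp\max_{i\le k}|\lambda_{1,i}-\lambda_{2,i}|$ locally. Orders of zeros do not change if the decoder singular values are appended and the whole vector is normalized, as in~\cite{NBB}. Indeed, the two lists are reciprocal before normalization, so the normalizing factor can be recovered smoothly.

Theorem~1 of~\cite{NBB} gives $\delta_k(\eps)\to0$ as $\eps\to0$, and Weyl's inequality improves this to $O(\eps)$. Our task is to find the largest finite order $\kappa$ that the zero at $\eps=0$ can have. For fixed $n$, order $\kappa$ means a gap of size $m^{-\kappa}$.

\section{Proposed method}
We regard the eigenvalues of the two mixtures as the branches of two algebraic curves. Counting their intersections bounds $\kappa$. To attain the bound, we construct curves with the largest possible contact and then convert them to covariance matrices.

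\medskip\noindent\textbf{Theorem conditions.}
\begin{enumerate}
\item[(C1)] \textbf{(Third dataset)} The eigenvalues of $\Sig_3$ are distinct and positive.
\item[(C2)] \textbf{(Range of proportions)} The number $\eps_0\in(0,1]$ is such that each of $\Sig_1(\eps)$ and $\Sig_2(\eps)$ has distinct positive eigenvalues for all $\eps\in[0,\eps_0]$.
\end{enumerate}
Under (C1), condition (C2) holds for all small $\eps_0$. The functions $\lambda_{c,i}$ are then analytic on $[0,\eps_0]$. Throughout, $q=d-k$.

Call a real polynomial $f(y,\eps)$ \emph{normal of degree $\ell$} if it is monic of degree $\ell$ in $y$ and has total degree $\ell$. Each $P_c$ is normal. So is any factor of it that is monic in $y$, since both kinds of degree add under multiplication.

\begin{theorem}\label{th:bound}
Assume (C1) and (C2). Either $\delta_k$ vanishes identically on $[0,\eps_0]$, or the orders of its zeros in $[0,\eps_0]$ sum to at most
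\[
K(d,k)=\max\{q^2+q+1,\ d+q\}.
\]
In the second case, there is $C>0$ with $\delta_k(\eps)\ge C\eps^{K(d,k)}$ for all small $\eps>0$.
\end{theorem}

\begin{proof}
Write $P_c=gf_c$, where $g$ is the greatest common divisor of $P_1$ and $P_2$, taken monic in $y$. Then $f_1,f_2$ are coprime and normal of the same degree $\ell$. Since $P_1(y,0)=P_2(y,0)$, we also have $f_1(y,0)=f_2(y,0)$.

By (C2), each $\lambda_{c,i}(\eps)$ is a root of exactly one of $g$ and $f_c$. By continuity, it is a root of the same one for all $\eps\in[0,\eps_0]$. Setting $\eps=0$ shows that the set $J$ of indices belonging to $f_c$ does not depend on $c$. For $i\notin J$ the branches $\lambda_{1,i}$ and $\lambda_{2,i}$ coincide, because they are the ordered roots of $g$.

Suppose that $\delta_k\not\equiv0$. Then $j=|J\cap\{1,\dots,k\}|\ge1$, and $\ell=|J|\le j+q$. The resultant
\[
\operatorname{Res}_y(f_1,f_2)=\prod_{i,i'\in J}\bigl(\lambda_{1,i}(\eps)-\lambda_{2,i'}(\eps)\bigr)
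\]
is a nonzero polynomial in $\eps$ of degree at most $\ell^2$. At a zero of $\delta_k$ of order $\kappa$, each of the $j$ factors with $i=i'\le k$ vanishes to order at least $\kappa$. At $\eps=0$, the $\ell-j$ factors with $i=i'>k$ vanish as well. If $Z$ is the sum of the orders, this gives $jZ+\ell-j\le\ell^2$. Therefore
\[
Z\le1+\frac{(j+q)(j+q-1)}j=2q+j+\frac{q(q-1)}j .
\]
If $j\le q(q-1)$, the last two terms sum to at most $1+q(q-1)$, so $Z\le q^2+q+1$. Otherwise the last term is below $1$, and the integer $Z$ is at most $2q+j\le d+q$.
\end{proof}

Attaining the bound is harder, because the curves must have only real branches and must pass through the spectrum of the given third dataset.

A normal polynomial $f$ is \emph{strictly hyperbolic} if $f(\cdot,\eps)$ has distinct real roots for every $\eps\in\R\cup\{\infty\}$. Here $f(\cdot,\infty)$ means the homogeneous part of top degree, evaluated at $\eps=1$. The projective line is compact, so this condition is open among normal polynomials of a given degree. Let $\mu_f(\eps)$ be the largest root; it is analytic in $\eps$. For a polynomial $Q$, put
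\[
Q[f](\eps)=Q\bigl(\mu_f(\eps),\eps\bigr).
\]
We say that an analytic function has \emph{type $A_N$} if it has a zero of order exactly $N$ at $0$. It has \emph{type $B_N$} if it changes sign at least $N$ times in $(0,1)$.

\begin{lemma}\label{lem:contact}
Let $\chi(y)$ be monic with real roots $\rho_1>\dots>\rho_\ell$, where $\ell\ge2$, and let $T\in\{A,B\}$. There are a strictly hyperbolic $f$ of degree $\ell$ with $f(y,0)=\chi(y)$ and a polynomial $Q$ of total degree at most $\ell-1$ such that $Q[f]$ has type $T_{\ell(\ell-1)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a product of conics.} For $1\le j\le\ell/2$, put
\[
C_j=(y-\rho_j)(y-\rho_{\ell+1-j})-\eps^2/j .
\]
Let $\Pi_\chi$ be the product of the $C_j$, multiplied by $y-\rho_{(\ell+1)/2}$ if $\ell$ is odd. Then $\Pi_\chi(y,0)=\chi(y)$.

Each $C_j$ has two distinct real roots in $y$, lying outside $(\rho_{\ell+1-j},\rho_j)$. At these roots $C_i>0$ for all $i>j$, and the linear factor is nonzero. The roots at infinity are $\pm j^{-1/2}$ and, for odd $\ell$, also $0$. Thus $\Pi_\chi$ is strictly hyperbolic. Its largest root $\nu(\eps)$ is the upper root of $C_1$. This function is strictly convex, and $\nu-\rho_1$ has a zero of order $2$ at $0$.

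For $T=A$, let $F=(y-\rho_1)^\ell$. For $T=B$, choose $2\ell$ distinct points on the graph of $\nu$ over $(0,1)$ and join them in pairs by $\ell$ lines. Let $F$ be the product of the equations of these lines, each taken monic in $y$. In both cases $F$ is normal and $F[\Pi_\chi]$ has type $T_{2\ell}$.

If $\ell=2$, we are done: take $f=\Pi_\chi$ and let $Q$ be one linear factor of $F$.

\emph{Step 2: maximal contact with one conic.} For small $\eta>0$, put
\[
\chi_\eta=\frac{\chi-\eta F(\cdot,0)}{1-\eta},\qquad f=(1-\eta)\Pi_{\chi_\eta}+\eta F .
\]
Then $f(y,0)=\chi(y)$. Since $f\to\Pi_\chi$ as $\eta\to0$, the polynomial $f$ is strictly hyperbolic. Write $\Pi_{\chi_\eta}=CG$, where $C$ is the first conic for $\chi_\eta$. For small $\eta$ we have $G[f]>0$ on $[0,1]$, and
\[
(1-\eta)\,C[f]\,G[f]=-\eta F[f].
\]
We claim that $C[f]$ has type $T_{2\ell}$. For $T=B$, this holds because $F[f]\to F[\Pi_\chi]$ uniformly on $[0,1]$. For $T=A$, the number $\rho_1$ is still the largest root of $\chi_\eta$, so
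\[
f(\rho_1,\eps)=-(1-\eta)\,\eps^2\,G(\rho_1,\eps).
\]
As $\rho_1$ is a simple root of $\chi$, the function $\mu_f-\rho_1$ has order exactly $2$ at $0$. Hence $F[f]$ has order $2\ell$, which proves the claim.

For later use, fix $\eta$, and for $T=B$ fix $F$ as well. The same formulas then define $f$ and $C$ as smooth functions of a monic polynomial near $\chi$. All conclusions of this step remain true in a neighborhood of $\chi$.

\emph{Step 3: odd $\ell$.} If $h$ has type $T_N$, there are arbitrarily small constants $\gamma_1,\dots,\gamma_r$ such that $\prod_{i\le r}(h+\gamma_i)$ has type $T_{rN}$. For $T=A$, take them all zero. For $T=B$, take them distinct: each factor keeps $N$ sign changes, and different factors have no common zero.

For odd $\ell$, apply this to $h=C[f]$ with $r=(\ell-1)/2$. The polynomial $Q=\prod_{i\le r}(C+\gamma_i)$ has degree $\ell-1$, and $Q[f]$ has type $T_{\ell(\ell-1)}$.

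\emph{Step 4: even $\ell\ge4$.} Here the curve from Step~2 will play the role of $Q$. Put
\[
\chi_0=\frac{\chi}{y-\rho_{\ell/2}},\qquad L=y-\rho_{\ell/2}-s\eps,
\]
with a small $s\ne0$. The number $\rho_{\ell/2}$ lies strictly between the two roots at $\eps=0$ of every conic in $\Pi_{\chi_0}$. So each of these conics restricts to the line $L=0$ as an everywhere negative polynomial in $\eps$ of degree $2$. The linear factor of $\Pi_{\chi_0}$ restricts to a polynomial of degree $1$. Hence the restriction of $\Pi_{\chi_0}$ has degree $\ell-1$ and exactly one real root, which is simple. The line also lies strictly below the top branch of $\Pi_{\chi_0}$.

Apply Step~2 to $\chi_0$, and call the result $(f_0,C)$. Choose $\eta$ small enough that the following hold:
\begin{itemize}
\item the restriction of $f_0$ to $L=0$ has degree $\ell-1$ and exactly one real root $\eps_*$;
\item the conic $C$ has no real zero on this line;
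\item the line lies strictly below $\mu_{f_0}$ on $[0,1]$.
\end{itemize}
For $\eps\in\R\cup\{\infty\}$, all roots of $Lf_0$ in $y$ are then real and simple, except for one double root $y_*$ at $\eps=\eps_*$. By the observation in Step~3, we can choose
\[
W=\prod_{i\le\ell/2}(C+\gamma_i)
\]
so that $W[f_0]$ has type $T_{\ell(\ell-1)}$ and $W(y_*,\eps_*)\ne0$.

For a monic $\tilde\chi$ near $\chi$, define $\tilde L,\tilde f_0,\tilde W$ by the same formulas, keeping $s,\eta,\gamma_i$ fixed. By the last paragraph of Step~2 and the stability of sign changes, $\tilde W[\tilde f_0]$ still has type $T_{\ell(\ell-1)}$. By the implicit function theorem, the equation
\[
(1-\tau)\tilde\chi+\tau\tilde W(\cdot,0)=\chi
\]
has a solution $\tilde\chi$ for small $\tau$, and $\tilde\chi\to\chi$ as $\tau\to0$. With this solution, set
\[
f=(1-\tau)\tilde L\tilde f_0+\tau\tilde W,\qquad Q=\tilde f_0 .
\]
Then $f$ is normal and $f(y,0)=\chi(y)$.

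We check that $f$ is strictly hyperbolic. For a small fixed $\zeta>0$, the values $(Lf_0)(y_*\pm\zeta,\eps_*)$ have the same sign. Choose the sign of $\tau$ so that $\tau W(y_*,\eps_*)$ has the opposite sign. For $\eps$ in a fixed neighborhood of $\eps_*$ and small $|\tau|$, the polynomial $f(\cdot,\eps)$ has the first sign at $y_*\pm\zeta$. It has the opposite sign at the root of $\tilde L$, which lies between these two points. So it has two distinct real roots there. All other roots are perturbations of simple real roots, uniformly on the projective line.

Finally, $f[Q]=\tau\tilde W[Q]$ has type $T_{\ell(\ell-1)}$. On $[0,1]$, both $\mu_f$ and $\mu_Q$ tend to $\mu_{f_0}$ as $\tau\to0$, and $\mu_{f_0}$ is the largest root of $Lf_0$ and is simple. Thus $f[Q]$ and $-Q[f]$ are both equal to $\mu_Q-\mu_f$ times a positive analytic function. So $Q[f]$ has the required type.
\end{proof}

We use the Helton--Vinnikov theorem in the following form~\cite{HV,LPR}: \emph{every strictly hyperbolic $f$ of degree $\ell$ equals $\det(y\mb I-\mb R-\eps\mb M)$ for some real symmetric $\ell\times\ell$ matrices $\mb R$ and $\mb M$.}

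For $d\ge3$, let $\mb H_+$ be the adjacency matrix of the cycle on $1,\dots,d$. Let $\mb H_-$ be the same matrix with the entries $(1,d)$ and $(d,1)$ changed to $-1$.

\begin{theorem}\label{th:sharp}
Let $d\ge3$ and $1\le k\le d$, and let $\Sig_3$ be any covariance satisfying (C1). For each of the following properties, there are covariances $\Sig_1,\Sig_2$ that have it, satisfy (C2) with $\eps_0=1$, and satisfy $\delta_k(1)>0$.
\begin{enumerate}
\item[(a)] $\delta_k(\eps)\asymp\eps^{\max\{q^2+q+1,\,d\}}$ as $\eps\to0$.
\item[(b)] $\delta_k$ has exactly $q^2+q$ zeros in $(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work in a basis in which $\Sig_3=\diag(\rho_1,\dots,\rho_d)$, with decreasing entries.

First take $\Sig_1=\Sig_3+\beta\mb H_+$ and $\Sig_2=\Sig_3+\beta\mb H_-$ with a small $\beta>0$. In the expansion of the determinant, only the two permutations that go around the whole cycle depend on the sign. Hence $P_2-P_1=4(\beta\eps)^d$. Substituting $y=\lambda_{1,i}$ gives
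\[
(\lambda_{1,i}-\lambda_{2,i})\prod_{j\ne i}(\lambda_{1,i}-\lambda_{2,j})=4(\beta\eps)^d .
\]
For small $\beta$, the product is bounded away from zero on $[0,1]$. So $\delta_k\asymp\eps^d$ on $(0,1]$. This proves (a) when $d\ge q^2+q+1$, and it proves (b) when $q=0$.

Now let $q\ge1$. Apply Lemma~\ref{lem:contact} with $\ell=q+1$ and $\chi=\prod_{i=k}^d(y-\rho_i)$. Put $f_1=f$ and $f_2=f+\beta\eps Q$. For small $\beta>0$, both polynomials are strictly hyperbolic and equal $\chi$ at $\eps=0$. Moreover,
\begin{equation}\label{eq:gap}
\beta\eps\,Q[f]=f_2[f_1]=(\mu_{f_1}-\mu_{f_2})\,u,\qquad u>0\text{ on }[0,1].
\end{equation}
Write $f_c=\det(y\mb I-\mb R_c-\eps\mb M_c)$. The matrix $\mb R_c$ has characteristic polynomial $\chi$. After an orthogonal conjugation we may therefore assume that $\mb R_c=\mb R=\diag(\rho_k,\dots,\rho_d)$.

Let $\Gamma=\max_c\|\mb M_c\|_{op}$, and define
\[
\Sig_c=\bigl(\diag(\rho_1,\dots,\rho_{k-1})+2\Gamma\mb I\bigr)\oplus\bigl(\mb R+\mb M_c+\Gamma\mb I\bigr).
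\]
The first block of $\Sig_c(\eps)$ has the eigenvalues $\rho_i+2\Gamma\eps$ for $i<k$. The eigenvalues of the second block are the roots of $f_c$ shifted by $\Gamma\eps$, and they lie in $[\rho_d,\rho_k+2\Gamma\eps]$. Thus (C2) holds with $\eps_0=1$, the first $k-1$ eigenvalues of the two mixtures agree, and $\delta_k\asymp|\mu_{f_1}-\mu_{f_2}|$.

By~\eqref{eq:gap}, type $A$ gives a zero of order $q^2+q+1$ at $0$. Type $B$ gives a zero at $0$ and at least $q^2+q$ zeros in $(0,1)$. Theorem~\ref{th:bound}, applied to the second blocks with latent dimension $1$, allows a total order of at most $K(q+1,1)=q^2+q+1$. So in both cases there are no further zeros in $[0,1]$. In particular, $\delta_k(1)>0$.
\end{proof}

\begin{corollary}
Let $d\ge3$ and assume (C1). Over all pairs $\Sig_1,\Sig_2$, the largest finite order of the zero of $\delta_k$ at $0$ is
\[
(d-k)^2+(d-k)+1\quad\text{if }k\le d-\sqrt{d-1},\qquad\qquad d\quad\text{if }k=d.
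\]
It is attained by datasets whose vectors of $k$ leading singular values differ.
\end{corollary}

\begin{remark}
For $0<q<\sqrt{d-1}$ we do not determine the exact order. It lies between $\max\{q^2+q+1,d\}$ and $d+q$. The dimensions used in~\cite{NBB}, namely $k=256$ with $d=784$ or $d=3072$, are in the range where the corollary is exact.
\end{remark}

\section{Analysis of the mixing experiment}\label{sec:exp}
We now determine how many samples are needed to recognize a class after mixing. The analysis is theoretical and uses no numerical runs.

\subsection{Experimental settings}
Let $p_1,p_2,p_3$ be distributions on $\R^d$ with covariances $\Sig_1,\Sig_2,\Sig_3$, supported in a ball $\|\mb x\|\le B$. A label $c\in\{1,2\}$ is chosen uniformly. The training set $\mb X$ consists of $n$ independent samples from $(1-\eps)p_3+\eps p_c$, so $n$ now counts all its rows. A classifier knows the three distributions, sees the embedding of the trained model, and guesses $c$.

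\begin{definition}
A possibly randomized embedding $\mb v(\mb X)$ is \emph{rotation invariant} if $\mb v(\mb X\mb O)$ and $\mb v(\mb X)$ have the same law for every $\mb X$ and every orthogonal $\mb O$.
\end{definition}

For example, take an AE or a VAE with squared reconstruction error whose first and last layers are affine and fully connected. Its hidden layers may be arbitrary. Initialize each layer with independent centered Gaussians of a common variance, and train by stochastic gradient descent, with momentum and weight decay allowed. Consider replacing $\mb X$ by $\mb X\mb O$, the first matrix $\mb W_1$ by $\mb O^\top\mb W_1$, and the last matrix and bias by $\mb W_L\mb O$ and $\mb b\mb O$. On the parameters this is a linear isometry that preserves the loss, the initial law and all singular values. So the singular values of the trained matrices form a rotation-invariant embedding. This is the argument of Ng~\cite{Ng}.

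Our upper bounds use the linear model with $k=d$. By~\eqref{eq:model}, its singular values determine the spectrum of the sample covariance $\widehat\Sig$ when this matrix is nonsingular. When it is singular, we let the embedding be zero. This embedding is rotation invariant too. The \emph{nearest-spectrum classifier} chooses the $c$ for which $\lam(\Sig_c(\eps))$ is closest to $\lam(\widehat\Sig)$. Put
\[
g(\eps)=\|\lam(\Sig_1(\eps))-\lam(\Sig_2(\eps))\|_2 .
\]
By the Hoffman--Wielandt inequality, this classifier is correct if $\widehat\Sig$ is nonsingular and $\|\widehat\Sig-\Sig_c(\eps)\|_F<g(\eps)/2$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr\bigl(\|\widehat\Sig-\Sig_c(\eps)\|_F\ge g(\eps)/2\bigr)\le\frac{4B^4}{n\,g(\eps)^2}.
\end{equation}

\subsection{Linear models with a bottleneck}
\begin{statement}\label{st:linear}
Assume that (C1) holds, that $p_3$ has a Lebesgue density, and that $\delta_k$ has a zero of order $\kappa$ at $0$. Let $n\to\infty$ and $\eps\to0$. The best accuracy of a linear classifier on the encoder singular values tends to $1/2$ if $n\eps^{2\kappa}\to0$, and to $1$ if $n\eps^{2\kappa}\to\infty$.
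\end{statement}

\begin{proof}
Let $\widehat{\mb s}$ and $\mb s_c(\eps)$ be the encoder singular values for $\widehat\Sig$ and $\Sig_c(\eps)$. The eigenvalues are smooth functions near $\Sig_3$. By the central limit theorem for bounded triangular arrays and the delta method, $\sqrt n\,(\widehat{\mb s}-\mb s_c(\eps))$ converges in law to a centered Gaussian vector that does not depend on $c$.

Up to the order and scale of its coordinates, this vector has the centered covariance of $((\mb u_i^\top\mb x)^2)_{i\le k}$ under $p_3$, where the $\mb u_i$ are the leading eigenvectors of $\Sig_3$. It is nondegenerate, because no nonzero quadratic form is almost surely constant under a density.

If $n\eps^{2\kappa}\to0$, then $\sqrt n\,(\widehat{\mb s}-\mb s_1(\eps))$ has this same limit under both labels. Weak convergence to an absolutely continuous law is uniform over half-spaces~\cite{Rao}, so the best accuracy tends to $1/2$. If $n\eps^{2\kappa}\to\infty$, the perpendicular bisector of $\mb s_1(\eps)$ and $\mb s_2(\eps)$ has accuracy tending to $1$.
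\end{proof}

\paragraph{Conclusion} The accuracy drops at $\eps\asymp n^{-1/(2\kappa)}$. The covariances of Theorem~\ref{th:sharp} can be realized by uniform distributions on solid ellipsoids. So a model with one latent unit, followed by a linear classifier, can require order $\eps^{-2(d^2-d+1)}$ samples.

\subsection{Arbitrary architectures}
To obtain a bound for nonlinear models, we choose classes for which the whole mixed distribution is determined by its covariance. The covariances come from the Harper matrix. Let
\[
\mb D=\diag\Bigl(2\cos\frac{2\pi j+\pi/2}{d}\Bigr)_{j=1}^d .
\]
The next lemma is a consequence of the classical results of~\cite{Chambers,AMS}.

\begin{lemma}\label{lem:harper}
Let $d\ge3$, and put $\Delta=\|\lam(a\mb D+b\mb H_+)-\lam(a\mb D+b\mb H_-)\|_2$. Then
\[
\Delta\le\pi a\sqrt{2/d}\,(b/a)^d\quad\text{if }0<b\le a,\qquad\qquad
\Delta\ge4(b-a)/\sqrt d\quad\text{if }0\le a<b.
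\]
\end{lemma}

\begin{proof}
Let $\omega=e^{2\pi i/d}$, let $\mb U=\diag(\omega^j)$, and let $\mb S$ be the cyclic shift. For $z=e^{i\varphi/d}$ and $w=e^{i\psi/d}$, define the Hermitian matrix
\[
\mb M(\varphi,\psi)=a(z\mb U+z^{-1}\mb U^{-1})+b(w\mb S+w^{-1}\mb S^{-1}).
\]
Then $a\mb D+b\mb H_+=\mb M(\pi/2,0)$. A diagonal unitary matrix conjugates $a\mb D+b\mb H_-$ to $\mb M(\pi/2,\pi)$.

The characteristic polynomial of $\mb M$ is a combination of monomials $z^jw^{j'}$ with $|j|+|j'|\le d$. Conjugation by $\mb S$ and by $\mb U$ shows that it is unchanged under $z\mapsto\omega z$ and under $w\mapsto\omega w$. So only $1$, $z^{\pm d}$ and $w^{\pm d}$ occur. Since $\det(-a\mb U)=-a^d$ and $\det(-b\mb S)=-b^d$, we obtain Chambers' formula
\[
\det\bigl(y\mb I-\mb M(\varphi,\psi)\bigr)=\Phi(y)-2a^d\cos\varphi-2b^d\cos\psi,
\]
where $\Phi$ does not depend on $\varphi$ or $\psi$.

Let $b\le a$ and $u=(b/a)^d$. By the formula, $a\mb D+b\mb H_\pm$ has the same spectrum as $\mb M(\arccos(\pm u),\pi/2)$. The two angles differ by $2\arcsin u\le\pi u$, and $\|\partial_\varphi\mb M\|_F=a\sqrt{2/d}$. The Hoffman--Wielandt inequality now gives the first bound.

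Let $a<b$ and $\gamma=a/b$. Consider the periodic operators on $\ell^2(\mathbb Z)$ given by
\[
(\xi_j)\mapsto\bigl(\xi_{j-1}+\xi_{j+1}+2\gamma\cos(2\pi j/d+\vartheta)\,\xi_j\bigr).
\]
Avron, van Mouche and Simon~\cite{AMS} prove that, for $0\le\gamma<1$, the intersection of their spectra over all $\vartheta$ has Lebesgue measure $4(1-\gamma)$. Take $\vartheta=\pi/(2d)$. By Floquet theory~\cite[Chapter~7]{Teschl}, the spectrum is a union of $d$ intervals, and the endpoints of the $j$th interval are the $j$th eigenvalues of $\gamma\mb D+\mb H_+$ and $\gamma\mb D+\mb H_-$. So the $\ell_1$ distance between these two eigenvalue vectors is at least $4(1-\gamma)$. Multiplying by $b$ and applying the Cauchy--Schwarz inequality gives the second bound.
\end{proof}

\begin{theorem}\label{th:all}
Let $d\ge3$ and $t\in(0,1)$. There are distributions $p_1,p_2,p_3$ on the sphere of radius $\sqrt d$, with positive definite covariances and $\lambda_1(\Sig_1)\ne\lambda_1(\Sig_2)$, for which the following hold.
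\begin{enumerate}
\item[(a)] For $0<\eps\le t$, every classifier based on a rotation-invariant embedding has accuracy at most
\[
\frac12+\frac{\sqrt n}2\left(\frac{(1-t)\,\eps}{t\,(1-\eps)}\right)^{d}.
\]
\item[(b)] For $t<\eps\le1$, the nearest-spectrum classifier has error probability at most $d^3(d+2)^2/\bigl(n(\eps-t)^2\bigr)$.
\item[(c)] For every $\eps\in(0,1]$, a classifier with access to $\mb X$ has error probability at most $6(d+2)^2/\bigl(n(1-t)^2\eps^2\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under the uniform distribution on the sphere, every traceless symmetric $\mb M$ satisfies
\begin{equation}\label{eq:moment}
\mathbb E\,\mb x^\top\mb M\mb x=0,\qquad
\mathbb E\bigl[(\mb x^\top\mb M\mb x)\,\mb x\mb x^\top\bigr]=\frac{2d}{d+2}\,\mb M .
\end{equation}
For symmetric $\Sig$ with $\tr\Sig=d$ and $\|\Sig-\mb I\|_{op}\le1/(d+2)$, let $p_{\Sig}$ have the density
\[
1+\frac{d+2}{2d}\,\mb x^\top(\Sig-\mb I)\,\mb x\ \in\ \Bigl[\frac12,\frac32\Bigr]
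\]
with respect to the uniform distribution. By~\eqref{eq:moment}, $p_{\Sig}$ is a probability distribution with covariance $\Sig$, and
\begin{equation}\label{eq:kl}
\mathrm{KL}(p_{\Sig}\,\|\,p_{\Sig'})\le\chi^2(p_{\Sig}\,\|\,p_{\Sig'})\le\frac{d+2}d\,\|\Sig-\Sig'\|_F^2\le2\|\Sig-\Sig'\|_F^2 .
\end{equation}
The map $\Sig\mapsto p_{\Sig}$ is affine and commutes with orthogonal transformations.

Put $\theta=1/(2d+4)$ and let $p_c=p_{\Sig_c}$, where
\[
\Sig_1=\mb I+\theta(1-t)\mb H_+,\qquad
\Sig_2=\mb I+\theta(1-t)\mb H_-,\qquad
\Sig_3=\mb I+\theta t\,\mb D .
\]
These matrices are admissible, since $\mb H_\pm$ and $\mb D$ are traceless and have norm at most $2$. The largest eigenvalues of $\mb H_+$ and $\mb H_-$ are $2$ and $2\cos(\pi/d)$, so those of $\Sig_1$ and $\Sig_2$ differ. The mixed distributions are $p_{\Sig_c(\eps)}$, and their covariances are $\mb I+\theta(a\mb D+b\mb H_\pm)$ with
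\[
a=t(1-\eps),\qquad b=(1-t)\eps,\qquad b-a=\eps-t .
\]

(a) By rotation invariance, the law of the embedding under label $c$ does not change if $\Sig_c(\eps)$ is replaced by the diagonal matrix of its ordered eigenvalues. The two diagonal matrices are at Frobenius distance $g(\eps)$. By~\eqref{eq:kl} and Pinsker's inequality, the two laws of the embedding are at total variation distance at most $\sqrt n\,g(\eps)$. Lemma~\ref{lem:harper} and $\theta\le1/10$ give $g(\eps)\le(b/a)^d$. The accuracy of any classifier exceeds $1/2$ by at most half the total variation distance.

(b) Lemma~\ref{lem:harper} gives $g(\eps)\ge2(\eps-t)/\bigl((d+2)\sqrt d\bigr)$. For $n\ge d$ the matrix $\widehat\Sig$ is almost surely nonsingular, and we apply~\eqref{eq:cheb} with $B^2=d$. For $n<d$ the stated bound exceeds $1$.

(c) Under the two labels, the product of coordinates $x_1x_d$ has mean $\pm\theta b$. Its second moment is at most $\frac32\cdot\frac d{d+2}$. Use the sign of its sample mean and apply Chebyshev's inequality.
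\end{proof}

The exponent in part~(a) cannot be increased by another choice of classes with different spectra.

\begin{theorem}\label{th:upper}
Let $p_1,p_2,p_3$ have bounded support. Suppose that $\Sig_3$ is positive definite and that $\lam(\Sig_1)\ne\lam(\Sig_2)$. There is a constant $C$, depending on the three distributions, such that for all $n$ and all small $\eps>0$ the nearest-spectrum classifier has error probability at most $C/(n\eps^{2d})$.
\end{theorem}

\begin{proof}
Some coefficient of $P_1-P_2$, viewed as a polynomial in $y$, is nonzero at $\eps=1$. This coefficient is a polynomial in $\eps$ of degree at most $d$, so for small $\eps$ its absolute value is at least a positive multiple of $\eps^d$. On bounded sets, the coefficients of a characteristic polynomial are Lipschitz functions of the eigenvalues. Hence $g(\eps)\ge C'\eps^d$ for some $C'>0$.

We also have $g(\eps)\to0$ and $\Sig_c(\eps)\to\Sig_3$. So for small $\eps$, the inequality $\|\widehat\Sig-\Sig_c(\eps)\|_F<g(\eps)/2$ forces $\widehat\Sig$ to be nonsingular. The claim follows from~\eqref{eq:cheb}.
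\end{proof}

\begin{remark}
In Theorem~\ref{th:all}, the leading eigenvalues of the two classes differ by an amount of order $d^{-3}$ for fixed $t$. A polynomially small relative difference is unavoidable whenever $g(\eps)=O(\eps^d)$. Indeed, for $j<d$ the polynomial $\tr\Sig_1(\eps)^j-\tr\Sig_2(\eps)^j$ then vanishes identically, so $\tr\Sig_1^j=\tr\Sig_2^j$. Suppose that $\lambda_1(\Sig_1)=(1+\gamma)\lambda_1(\Sig_2)$ with $\gamma>0$. Taking the trace of the Chebyshev polynomial $T_{d-1}$ at $2\Sig_c/\lambda_1(\Sig_2)-\mb I$ gives $T_{d-1}(1+2\gamma)\le2d-1$. Hence $\gamma=O(d^{-2}\log^2d)$.
\end{remark}

\paragraph{Conclusion} For fixed $d\ge3$ and classes as in Theorem~\ref{th:upper}, the worst-case sample size for rotation-invariant embeddings is of order $\eps^{-2d}$. In the example of Theorem~\ref{th:all}, a fixed $\eps>t$ requires polynomially many samples in $d$, and a fixed $\eps<t$ requires exponentially many. The raw data remain distinguishable with polynomially many samples on both sides. Since $t$ may be close to $1$, an arbitrarily small fixed admixture of the third class can cause this loss.

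\section{Conclusion}
For the linear model and a third covariance with distinct positive eigenvalues, we have found how quickly mixing can bring two embeddings together without making them identical. The fastest rate is $m^{-(q^2+q+1)}$ when $q=d-k\ge\sqrt{d-1}$, and $m^{-d}$ when $q=0$. No general guarantee of separation with a smaller exponent is possible, whichever such third dataset is used.

Among rotation-invariant embeddings, greater depth and nonlinearity do not improve the worst-case exponent of the full-width linear model on bounded classes with different covariance spectra. These are worst-case results and do not predict the behavior on particular image classes.

Two questions remain open. One is the exact order for $0<q<\sqrt{d-1}$. The other is whether an optimizer that depends on the coordinates, such as AdamW, lets the weight spectra avoid the bound of Theorem~\ref{th:all}.

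\end{document}
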